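# THE EXACT EXPONENT OF LOCAL CONSTRAINT-BASED CAUSAL DISCOVERY ON RANDOM GRAPHS WITH CYCLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recent algorithm LoCL recovers the identifiable structure around a target variable from conditional independence (CI) tests. It is sound and complete when cycles and latent variables are allowed. We determine how many tests this guarantee costs on a typical graph. Let the causal graph be a directed Erdős–Rényi graph with $n$ vertices, fixed mean out-degree $c\ne1$, and at most $n^{1-\delta}$ latent vertices, and let an oracle answer tests by σ-separation. For $c<1$, a typical target costs $\Theta(n)$ tests. For $c>1$, it costs either $\Theta(n)$ or $2^{(\kappa(c)+o(1))n}$ tests. Both cases have positive limiting probability. We characterize them graphically and give a formula for $\kappa(c)$. LoCL, with FCI as its local learner, has a strictly larger exponent and is exponential on some targets of linear cost. Our upper bounds count tests, not running time.

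## 1 INTRODUCTION

Local causal discovery asks for the edges and edge marks at one target $T$, in the hope that these cost less than the whole graph. Anonymous (2026) extended the approach to systems with cycles and latent variables. Their algorithm, LoCL, runs FCI on a sequence of Markov blankets, and its efficiency rests on those blankets being small.

Feedback can make blankets large even in a sparse graph. Under σ-separation, a blanket contains the whole strongly connected component (SCC) of its variable, together with the parents of that component. A random directed graph has an SCC of linear size once its mean out-degree exceeds one. The random benchmarks used for LoCL lie outside this regime, since their σ-PAGs have average degree at most 3.5. This leaves open whether a better algorithm could avoid the large component.

We answer this question for directed Erdős–Rényi graphs with at most $n^{1-\delta}$ latent vertices. Our contributions are as follows.

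- We identify, in tree-like regions, exactly which sets of parents of an SCC could instead be confounded with it. This gives a lower bound on each individual graph, valid for every algorithm that is correct on all graphs.
- We give a sound and complete algorithm whose number of tests attains the resulting exponent $\kappa(c)$ on random graphs.
- We characterize the targets that require this exponent and show that a typical remaining target costs $\Theta(n)$ tests. Some exponentially expensive targets have a blanket of size one.

## 2 RELATED WORK

**Global causal discovery.** Mooij & Claassen (2020) proved that FCI is sound and complete under σ-separation. Akbari et al. (2021) gave worst-case lower bounds on the number of tests with latent variables. The closest results to ours are those of Franquesa Monés et al. (2026), who build on Zhang et al. (2024). For a DAG whose essential graph has largest undirected clique of size $s$, they prove that global discovery needs $2^s-s-1$ tests and that $n^{O(s)}$ suffice. We borrow their idea of deleting one edge from a suitably ordered clique. In our setting their upper bound exceeds exhaustive search, and their lower bound has an exponent strictly below $\kappa(c)$.

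**Local causal discovery.** Blanket-by-blanket search is due to Wang et al. (2014). It was extended to latent variables by Xie et al. (2024), to selection bias by Li et al. (2026), and to cycles by Anonymous (2026). These works give upper bounds in terms of blanket size. We use their observations that separators can be found inside a blanket and that ancestral conclusions transfer from margins. We also use the mark changes of Zhang & Spirtes (2005) and read ancestry from minimal separators, as in Claassen & Heskes (2011).

## 3 BACKGROUND

Let $\mathcal D$ be a directed graph (DG) on $V=O\,\dot\cup\,L$, where $O$ is observed and $L$ is latent. The sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ include $v$. A set is *ancestral* if it contains all its ancestors.

A *test* asks whether $Z\subseteq O\setminus\{X,Y\}$ σ-separates $X,Y\in O$. The blanket $\mathrm{MB}(v)$ consists of the observed vertices dependent on $v$ given all the others. The set $\mathrm{Dep}(v)$ consists of $v$ and the observed vertices marginally dependent on it. Each set can be found with fewer than $n=|V|$ tests.

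All maximal ancestral graphs (MAGs) below have only directed and bidirected edges. The σ-separations of $\mathcal D$ on $O$ are those of a MAG, and the PAG of that MAG is the σ-PAG (Anonymous, 2026, Lemma 16 and Theorem 5). The *local structure* of $T$ consists of its edges in this PAG, with the marks at both ends.

**Problem Formulation.** An algorithm, possibly randomized, is *correct* if it returns the local structure with probability at least $2/3$ for every DG, latent set and target. We count its tests on the following random instance. Fix $c>0$ and $\delta>0$, a set $L$ with $|L|\le n^{1-\delta}$, and a target $T\notin L$. Then include each directed edge independently with probability $c/n$. "With high probability" (w.h.p.) refers to $n\to\infty$.

## 4 THEORETICAL FOUNDATIONS

In this section $\mathcal D$ is any DG and $S$ is one of its SCCs. Put
$$P=\mathrm{pa}(S)\setminus S,\qquad \Gamma=\mathrm{De}(S),\qquad U=V\setminus\Gamma,\qquad \mathcal G=\mathcal D[U].$$
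The set $U$ is ancestral and contains $P$. A *component* is a weakly connected component of $\mathcal G[P]$.

**Definition 1 (Plain vertices and routes).** A vertex of $U$ is *plain* if its ancestors all have in-degree at most one and include a source. The plain vertices descending from one source form a *plain tree*. A *route* is a path of $\mathcal G$, possibly of length zero, on which each edge is traversed forwards or lies inside a plain tree.

A route has no colliders.

**Definition 2 (Admissible set).** A set $B\subseteq P$ is *admissible* if every $b\in B$ satisfies the following.

- **(A1)** If $b$ is not plain, then $\mathrm{pa}(b)\subseteq P$.
- **(A2)** No route from $b$ to $P$ has its second vertex outside $P$.
- **(A3)** If some route leads from $b$ to $P\setminus B$, then $b$ is plain and all such routes have the same second vertex $w$. Moreover, $w$ is plain or $\mathrm{pa}(w)\subseteq P$.

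Let $N(K)\ge1$ be the number of admissible subsets of a component $K$.

A union of admissible sets is admissible. By (A2), a route from $B$ to $P\setminus B$, cut at its first vertex outside $B$, lies within one component.

**Example 1.** If $K=\{p\}$ and $p$ is isolated in $\mathcal G$, then $N(K)=2$. If $p$ instead has two parents outside $P$, then $N(K)=1$. If $K$ is $p_1\to p_2\to p_3$, with no other incident edges in $\mathcal G$, then every subset except $\{p_2\}$ is admissible and $N(K)=7$.

**Definition 3 (Window).** Let $R(K)$ be the set reached from $K$ by routes. The *window* $W(K)$ consists of the ancestors of all vertices within undirected distance two of $R(K)$ in $\mathcal G$. The component is *good* if $W(K)$ is observed and induces a tree when directions are ignored. Two opposite edges count as a cycle.

### 4.1 What Small Tests Determine

Tests inside a window force the non-ancestors in its component to form an admissible set.

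**Theorem 1.** *Let $K$ be good and let $X\in\Gamma\cap O$. Suppose that no vertex of $W(K)\setminus P$ has a child in $\Gamma\cap\mathrm{An}(X)$. Let $\mathcal M'$ be a MAG on $O$ that agrees with $\mathcal D$ on all tests within $W(K)\cup\{X\}$. If $A\ni X$ is ancestral in $\mathcal M'$, then $K\setminus A$ is admissible.*

### 4.2 Limitations of Every Correct Algorithm

Conversely, every admissible set gives alternatives that must be excluded by separate tests.

**Definition 4 (Hard target).** A vertex is *flexible* if it belongs to an admissible subset of a good component. A target $T\in U\setminus P$ is *exposed* if some route from a flexible vertex to $T$ has only its first vertex in $P$, and all its vertices before $T$ are plain. A target is *hard* if it lies in $S\cup P$ or is exposed. Otherwise it is *easy*.

**Theorem 2.** *Let $T$ be hard and $|S\cap O|\ge3$. On $\mathcal D$, every correct algorithm makes in expectation at least*
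$$\tfrac13\big(2^{|S\cap O|-2}-1\big)\prod_{K\text{ good},\,K\ne K_T}N(K)$$
*tests. Here $K_T$ is the component of $T$ if $T\in P$, and that of a flexible vertex exposing $T$ if $T$ is exposed. No component is omitted if $T\in S$.*

**Example 2.** Let the only edge at $T$ be $b\to T$, where $b\in P$ is a source whose other children all lie in $S$. If $b$ is observed, then $\mathrm{MB}(T)=\{b\}$, yet $T$ is hard. A single missing adjacency inside $S$ could make $b$ an unshielded collider and orient the edge to $T$.

## 5 ALGORITHM

A MAG is *consistent* if it agrees with the answers that a procedure has received.

**Algorithm 1.** Alternate the tests of the following two procedures, and stop when either returns.

**GLOBAL**

1. Run all tests with $|Z|\le\log n$, and find every blanket.
2. For every MAG $\mathcal M'$ consistent with step 1, every $X$, and every $Y\in\mathrm{MB}(X)$, test $X,Y$ given $(\mathrm{An}_{\mathcal M'}(\{X,Y\})\cap\mathrm{MB}(X))\setminus\{Y\}$. Run each distinct test once.
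3. Join the pairs that were never separated, apply the FCI orientation rules, and return the local structure.

**LOCAL.** For $r=2,3,\dots$ and each pair $a,a'$ among the first $r$ vertices of $O\setminus\{T\}$:

1. Set $\widehat\Gamma=\mathrm{Dep}(a)\cap\mathrm{Dep}(a')$ and $W=\{T\}$.
2. Repeat $r$ times: for each $v$ currently in $W$, add each of the sets $\mathrm{MB}(v)$ and $\mathrm{Dep}(v)\setminus\widehat\Gamma$ that has at most $r$ elements.
3. Add $a,a'$ to $W$. Find the blankets of all vertices in $W$. For each $u\in O$, run all tests within $W\cup\{u\}$.
4. If all consistent MAGs give the same local structure, return it.

**Proposition 1.** *Algorithm 1 is sound and complete on every DG.*

**Complexity Analysis.** The first $r$ rounds of LOCAL use at most $f(r)n$ tests, for some function $f$. Step 1 of GLOBAL uses $n^{O(\log n)}$ tests, and Theorem 1 will control step 2. Both procedures enumerate MAGs, so we make no claim about running time.

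## 6 RANDOM STRUCTURES

For $c<1$, put $S=\varnothing$, so that every target is easy. For $c>1$, let $S$ be the largest SCC. Let $\rho\in(0,1)$ solve $1-\rho=e^{-c\rho}$, and put
$$\gamma=c(1-\rho),\qquad \mu=1-e^{-c\rho^2},\qquad \lambda=\rho^2+(1-\rho)\mu.$$

Grow a random tree from a root $o$, giving each vertex independent Poisson$(\gamma)$ numbers of new parents and of new children. Mark its vertices independently with probability $\mu$. Apply Definitions 1–4 with this fully observed tree as $\mathcal G$ and the marked vertices as $P$. Writing $K_o$ for the component of a marked root, define
$$\kappa(c)=\rho^2+(1-\rho)\,\mu\;\mathbb E\!\left[\frac{\log_2N(K_o)}{|K_o|}\;\Big|\;o\text{ is marked}\right],$$
$$\theta(c)=\rho^2+(1-\rho)\Pr(o\text{ is marked or exposed}).$$

**Theorem 3.** *In the random model of Section 3, let $c\neq1$.*

*(i) For $c>1$, the probability that $T$ is hard tends to $\theta(c)$. W.h.p., if $T$ is hard, every correct algorithm needs $2^{(\kappa(c)-o(1))n}$ tests in expectation. W.h.p., Algorithm 1 uses at most $2^{(\kappa(c)+o(1))n}$ tests.*

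*(ii) For every $\varepsilon>0$ there is $C$ such that, for large $n$, the probability that $T$ is easy and Algorithm 1 uses more than $Cn$ tests is below $\varepsilon$. W.h.p., every correct algorithm needs $\Omega(n)$ tests in expectation.*

*(iii) For $c>1$, we have $\rho^2+(1-\rho)\mu e^{-2\gamma}\le\kappa(c)<\lambda<\theta(c)<1$.*

**Corollary 1.** *Let $c>1$, and run LoCL with FCI as its local learner. W.h.p., if $T$ is hard, LoCL makes at least $2^{(\lambda-o(1))n}$ tests. With probability bounded away from zero, $T$ is easy and LoCL still makes that many tests.*

At $c=2$, for example, the clique bound for global discovery has exponent $\rho^2\approx0.635$, whereas $0.69<\kappa(2)<\lambda\approx0.781$.

## 7 DISCUSSION AND CONCLUSION

On these random graphs, LoCL's exponent can be lowered to $\kappa(c)$ for hard targets and no further. For easy targets, the number of tests can be made linear. The excess of $\kappa(c)$ over $\rho^2$ comes from excluding possible confounders, and it is present even when the true graph has none.

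We leave open the case $c=1$ and the exact exponent when a constant fraction of the vertices is latent. Theorem 2 still gives a lower bound in both cases.

## A BACKGROUND RESULTS

**(F1) Acyclification** (Mooij & Claassen, 2020). Order each SCC arbitrarily and replace it by the complete DAG in that order. Make every outside parent of the SCC a parent of all its vertices. The d-separations of the result are the σ-separations of $\mathcal D$.

**(F2) Margins** (Richardson & Spirtes, 2002). The margin of a MAG is a MAG with the same separations and ancestor relations among retained vertices. Two retained vertices are adjacent exactly when an *inducing path* joins them. On such a path, retained interior vertices are colliders, and all colliders are ancestors of an endpoint. Consequently, all its vertices are ancestors of an endpoint. An ancestral graph is maximal if no inducing path joins nonadjacent vertices. Every MAG is a margin of a DAG.

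**(F3) Separators.** If $X$ and $Y\in\mathrm{MB}(X)$ are nonadjacent in a MAG, then $(\mathrm{An}(\{X,Y\})\cap\mathrm{MB}(X))\setminus\{Y\}$ separates them (Anonymous, 2026, proof of Lemma 3). Every inclusion-minimal separator of two vertices consists of ancestors of those vertices (see Claassen & Heskes, 2011).

**(F4) Equivalence.** Markov equivalent MAGs have the same adjacencies and unshielded colliders. For DAGs the converse holds (Verma & Pearl, 1990).

**(F5) Mark change** (Zhang & Spirtes, 2005). Changing $x\to y$ to $x\leftrightarrow y$ gives an equivalent MAG if:

- (a) there is no other directed path from $x$ to $y$;
- (b) every parent of $x$ is a parent of $y$, and every spouse of $x$ is a parent or spouse of $y$;
- (c) there is no path $u,c_1,\dots,c_m,x,y$, with $m\ge1$, such that $u,y$ are nonadjacent and each $c_j$ is a collider and a parent of $y$.

If $x$ has no arrowhead, then (a) implies (b) and (c).

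**(F6) Orientation** (Zhang, 2008). Given the skeleton and one separator for each nonadjacent pair, rules R0–R4 and R8–R10 yield the PAG. Its $\circ\!-\!\circ$ edges form a chordal graph. Orienting that graph acyclically without unshielded colliders, and replacing each $\circ\!\!\to$ by $\to$, gives a MAG of the class.

We use two further standard facts. Vertices are connected given $Z$ exactly when some walk between them has all colliders in $Z$ and all other vertices outside $Z$. In every MAG,
$$x\in\mathrm{An}(y)\ \Longrightarrow\ \mathrm{Dep}(x)\subseteq\mathrm{Dep}(y).\tag{1}$$

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

Write $W=W(K)$ and $B=K\setminus A$. Let $\mathcal H$ and $\mathcal H'$ be the margins on $W\cup\{X\}$ of an acyclification and of $\mathcal M'$, respectively. They are Markov equivalent.

Since $W$ is an ancestral tree, $\mathcal H$ consists of $\mathcal G[W]$ and the edges $v\to X$ for those $v$ with a child in $\mathrm{An}(X)\setminus W$ in the acyclification. A vertex within distance one of $R(K)$ has all its $\mathcal G$-children in $W$. By the hypothesis on $X$, such a vertex is adjacent to $X$ exactly when it lies in $P$.

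By (F4), $\mathcal H'$ has three properties.

1. *If $u\to v$ in $\mathcal G[W]$ and $v$ is not plain, the edge has an arrowhead at $v$.* If $v$ has two parents, it is an unshielded collider. Otherwise $u$ is not plain and, by induction, has an arrowhead from a parent. The unshielded non-collider at $u$ then forces $u\to v$.
2. *A route from $K$ whose first edge is directed forwards is a directed path.* All its interior vertices are unshielded non-colliders.
3. *If $b\in B$ has a $\mathcal G$-neighbor $u\notin P$, then $b\to u$.* The edge between $X$ and $b$ has an arrowhead at $b$, and $(X,b,u)$ is an unshielded non-collider.

Properties 1 and 3 give (A1).

Suppose a route violates (A2). Cut it at its next vertex $p\in P$, which is preceded by some $u\notin P$. By properties 3 and 2, it is directed in $\mathcal H'$. The unshielded non-collider $(u,p,X)$ forces $p\to X$. Thus $b\in A$, a contradiction.

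For (A3), cut a route from $b$ to $P\setminus B$ so that it ends in $K\cap A$. By property 2, its first edge has an arrowhead at $b$. If $b$ were not plain, property 1 would make $b$ a collider on a triple that is an unshielded non-collider in $\mathcal H$. If $b$ is plain, two different first edges would have the same effect. So $b$ is plain and the second vertex $w$ is unique.

Finally, suppose that $w$ is not plain and has a parent $u\notin P$. In $\mathcal H$, the paths $u\to w\to X$ and $u\to w\leftarrow b\to X$ force every separator of the nonadjacent pair $u,X$ to contain $w$ and $b$. In $\mathcal H'$, both $w$ and $b$ are colliders on the path $u,w,b,X$. That path is open given any such separator, a contradiction. ∎

### B.2 Proof of Theorem 2

**Lemma 1.** *Let $B$ be a union of admissible subsets of good components, and order $S$ as $s_1,s_2,\dots$. There is a MAG $\mathcal M_B$ on $V$, with the separations of $\mathcal D$, in which the parents of $s_i$ are $(P\setminus B)\cup\{s_1,\dots,s_{i-1}\}$ and its spouses are $B$.*

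*Proof.* Start from the acyclification with this order. By (F4), any plain tree may be redirected away from a new root. For each plain tree $C$ meeting $B$, choose $b_0\in B\cap C$.

- If no route leads from $b_0$ to $P\setminus B$, root $C$ at $b_0$.
- Otherwise take such a route and cut it at its first vertex $w\notin B$. By (A3), all earlier vertices are plain. Let $b$ be the last of them. If $w$ is plain, root $C$ at $w$. If not, root $C$ at $b$ and change $b\to w$ to $b\leftrightarrow w$.

Perform all re-rootings before the mark changes. These changes satisfy (F5), because $b$ is a source and its window is a tree. Each such $w$ lies in $P\setminus B$, and (A3) gives $\mathrm{pa}(w)\subseteq P$.

Every $b'\in B$ now has all its parents in $P$. For non-plain $b'$ this is (A1). For plain $b'$, apply (A2) to the tree path from $b'$ to the new root, which lies in $P$.

Next, no $b'\in B$ is an ancestor of $P\setminus B$. A directed path to $P\setminus B$ would be a route, so $b'$ would be plain by (A3). In the first rooting case, prepending the path from $b_0$ contradicts that case's assumption. In the second, the route from $b'$ through $C$ to $w$ begins with an edge having an arrowhead at $b'$. The two routes have different second vertices, contradicting (A3).

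Now process $B$ in reverse topological order. For each $b$, change $b\to s_i$ to $b\leftrightarrow s_i$ for $i=1,2,\dots$. We check (F5).

For (a), all proper descendants of $b$ in $P$ have been processed, as have its edges to earlier vertices of $S$.

For (b), the parents of $b$ are unprocessed vertices of $P$. Its spouses are earlier vertices of $S$ and possibly one vertex of $P\setminus B$. All of these are parents of $s_i$.

For (c), suppose such a path exists. Then $c_1$ has a bidirected edge; when $m=1$, this follows from (a). But every edge into a vertex with a bidirected edge comes from $S\cup P$. Hence $u\in S\cup P$ is adjacent to $s_i$, a contradiction. ∎

Fix $Y\in S\cap O$ and an observed $X\in(S\cup P)\setminus(B\cup\{Y\})$. Choose a nonempty $S'\subseteq(S\cap O)\setminus\{X,Y\}$. Order $S$ with $X$ first if $X\in S$, then $S'$, then $Y$, then the rest. Let $\mathcal M$ be the margin of $\mathcal M_B$ on $O$. Delete $X\to Y$ from $\mathcal M$ to obtain $\mathcal M^-_{S',B}$.

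**Lemma 2.** *The graph $\mathcal M^-_{S',B}$ is a MAG. A test with conditioning set $Z$ distinguishes it from $\mathcal D$ only if*
$$(Z\cap S)\setminus\{X,Y\}=S',\qquad (Z\cap P)\setminus\{X\}=(P\cap O)\setminus(B\cup\{X\}).\tag{2}$$

*Proof.* Deletion keeps the graph ancestral and preserves all separations. The vertex $X$ remains an ancestor of $Y$ through $S'$. On an inducing path from $X$ to $Y$, the last collider would therefore be an ancestor of $Y$. It would also be a child or spouse of $Y$, which is impossible. So the graph is maximal.

Let $z\in S\cap O$ come after $Y$. We claim that each edge $v\,{*\!\!\to}\,Y$ of $\mathcal M$ has a copy $v\,{*\!\!\to}\,z$ with the same mark at $v$. Since $v\notin\mathrm{De}(Y)$, an inducing path from $v$ to $Y$ in $\mathcal M_B$ avoids the proper descendants of $Y$. It thus avoids $z$ and ends with an edge into $Y$. Redirecting this last edge to $z$ gives an inducing path by Lemma 1. The marks agree because $\mathrm{An}(z)\setminus\mathrm{An}(Y)\subseteq\mathrm{De}(Y)$.

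Suppose (2) fails. We remove every traversal of $X\to Y$ from an open walk, using the first applicable case.

- If some $s\in S'$ is outside $Z$, use $X\to s\to Y$. Otherwise fix $s\in S'\subseteq Z$.
- If an observed $p\in P\setminus(B\cup\{X\})$ is outside $Z$, use $X\to s\leftarrow p\to Y$.
- If some $b\in B$ is in $Z$, use $X\to s\leftrightarrow b\leftrightarrow Y$.
- Otherwise some $z\in Z\cap S$ comes after $Y$. If $Y\notin Z$, use $X\to z\leftarrow Y$. If $Y\in Z$, the traversal is part of $X\to Y\,{\leftarrow\!\!*}\,v$, which we replace by $X\to z\,{\leftarrow\!\!*}\,v$.

The walk remains open, so the answer to the test is unchanged. ∎

*Proof of Theorem 2.* We choose alternatives whose local structure differs from the true one.

If $T\in S\cup P$, take $X=T$, and require $B\cap K_T=\varnothing$ when $T\in P$. Each alternative removes an adjacency of $T$.

If $T$ is exposed by a route from $b$, let $t$ precede $T$ on that route. Take $X,Y\in S\cap O$, and fix an admissible $B\cap K_T$ containing $b$. In every alternative, $X\leftrightarrow b\leftrightarrow Y$ is an unshielded collider. Prepending $X$ to the route gives a path of unshielded non-colliders, by the description of $\mathcal H$ in B.1. Hence the tail at $t$ on its edge to $T$ is invariant. This tail is not invariant in the true class: root the plain tree at $t$, then change $t\to T$ to $t\leftrightarrow T$ by (F5).

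Vary $S'$ and the admissible subsets of the other good components. By (2), each test distinguishes at most one alternative from $\mathcal D$. By (F2), each alternative is a legitimate instance. With the same random choices, runs on $\mathcal D$ and on an alternative coincide until a distinguishing test is made. Correctness on both forces such a test with probability at least $1/3$. Summing over the alternatives proves the bound. ∎

### B.3 Proof of Proposition 1

The true MAG is always consistent, so LOCAL can return only the correct answer. By (F3), GLOBAL finds a separator for every nonadjacent pair. By (F6), it then returns the correct answer. ∎

### B.4 Structure of the Random Graph

We use the following results of Karp (1990). For mean out-degree below one, w.h.p. every vertex has $O(\log n)$ ancestors and descendants. For $c>1$, w.h.p. $|S|=(\rho^2+o(1))n$, both $\mathrm{An}(S)$ and $\mathrm{De}(S)$ have $(\rho+o(1))n$ vertices, and all other SCCs have size $O(\log n)$. We also use the standard facts that $\gamma<1$ and that all degrees are w.h.p. at most $\log n$.

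**Lemma 3.** *Let $c>1$.*

*(i) W.h.p., every vertex of $\mathcal G$, and of $\mathcal D[V\setminus\mathrm{An}(S)]$, has $O(\log n)$ ancestors and descendants within that graph. Every component has size $O(\log n)$, and $|S\cup P|=(\lambda+o(1))n$.*

*(ii) W.h.p., all but $o(n)$ vertices of $P$ lie in good components with $|W(K)|\le\log n$. Each vertex lies in $(\log n)^{O(1)}$ windows, and*
$$|S|+\sum_{K\text{ good}}\log_2N(K)=(\kappa(c)+o(1))n.$$
*Moreover, $\Pr(T\text{ is hard})\to\theta(c)$.*

*(iii) A ball of fixed radius around $T$ is w.h.p. an observed tree. The number of vertices joined to it by directed paths avoiding $S$ is bounded in probability. This part also holds for $c<1$.*

*Proof.* Condition on typical values of $\Gamma$ and $\mathcal D[\Gamma]$. The only restriction on edges with tails in $U$ is that $\mathcal G$ has no SCC as large as $S$. Since $\gamma<1$, independent edges satisfy this restriction w.h.p. Up to $o(1)$ in total variation, $\mathcal G$ is therefore a random digraph of mean out-degree $\gamma+o(1)$. Its vertices belong to $P$ independently with probability $1-(1-c/n)^{|S|}\to\mu$. Reversing all edges gives the corresponding description of $\mathcal D[V\setminus\mathrm{An}(S)]$.

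Since $\mu\le1-e^{-c\rho}=\rho$, the limiting undirected mean degree of $\mathcal G[P]$ satisfies
$$2\gamma\mu\le2c\rho e^{-c\rho}\le2/e<1.$$
So this graph is subcritical, which completes (i).

The marked graph $\mathcal G$ converges locally in probability to the tree of Section 6. In that tree, components, ancestor sets and descendant sets are almost surely finite, and hence so are windows. Thus all but $o(n)$ vertices of $P$ have tree windows of size at most $\log n$.

The endpoints of a route have a common ancestor. Reversing the construction of a window and using (i) therefore shows that each vertex lies in $(\log n)^{O(1)}$ windows. In particular, components whose windows meet $L$ contain $o(n)$ vertices in total.

Write $\sum_K\log_2N(K)=\sum_{p\in P}\log_2N(K_p)/|K_p|$. Each summand on the right lies in $[0,1]$ and, in the limit, is determined by an almost surely finite neighborhood. Being exposed is determined in the same way. Local convergence gives (ii).

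For (iii), the first assertion is local convergence of $\mathcal D$ together with $|L|=o(n)$. In each of the two subcritical digraphs, the proportion of vertices with more than $m$ ancestors or descendants vanishes as $n\to\infty$ and then $m\to\infty$. By symmetry and uniform integrability of ball sizes, so does the probability that a fixed ball around $T$ contains such a vertex. A directed path avoiding $S$ runs first in $U$ and then in $\Gamma\setminus S$, so applying this observation twice proves the claim. For $c<1$, apply it to $\mathcal D$ itself. ∎

### B.5 Proof of Theorem 3(i) and (iii)

The lower bound follows from Theorem 2 and Lemma 3, since $N(K_T)\le2^{|K_T|}=n^{O(1)}$.

For the upper bound, consider a path in the acyclification that is open given $O\setminus\{X,v\}$ and joins $X$ to $v$. Its interior non-colliders are latent, and no two colliders are consecutive. Hence $v$ is a neighbor, in the moral graph, of $X$ or of a latent vertex. Each vertex has $(\log n)^{O(1)}$ such neighbors outside $S\cup P$. Thus, uniformly in $X$,
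$$|\mathrm{MB}(X)\setminus(S\cup P)|=o(n).$$

Fix $X,Y$, and write $A=\mathrm{An}_{\mathcal M'}(\{X,Y\})$ for a MAG $\mathcal M'$ consistent with step 1 of GLOBAL. The number of conditioning sets in step 2 is at most $2^{|S|+o(n)}$ times the number of possible sets $A\cap P$.

If $X,Y\in U$, then $A\subseteq\mathrm{Dep}(X)\cup\mathrm{Dep}(Y)$. This fixed set meets $U$ in $O(\log^2n)$ vertices, leaving $2^{o(n)}$ possibilities.

Otherwise let $X'\in\{X,Y\}\cap\Gamma$. Only $O(\log^2n)$ vertices of $U\setminus P$ have a child in $\Gamma\cap\mathrm{An}(X')$. By Lemma 3(ii), Theorem 1 applies to components covering all but $o(n)$ vertices of $P$. These components do not depend on $\mathcal M'$. So there are at most $2^{o(n)}\prod_{K\text{ good}}N(K)$ possibilities. Summing over pairs proves (i).

For (iii), a marked root is isolated with probability $e^{-2\gamma}$, and then $N(K_o)=2$. With positive probability its only neighbors are two unmarked parents, and then $N(K_o)=1$. This gives both bounds on $\kappa$. The root is exposed with positive probability, as in Example 2, so $\theta>\lambda$. The vertices of $\Gamma\setminus S$ are easy and have density $\rho-\rho^2>0$, so $\theta<1$. ∎

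### B.6 Proof of Theorem 3(ii)

**Lemma 4.** *If no ancestor of $t$ in a MAG, including $t$, has two arrowheads, then some equivalent MAG has no arrowhead at $t$.*

*Proof.* Consider the first time an orientation rule puts an arrowhead at a vertex. Either the vertex receives two arrowheads (R0 or R4), or it becomes a child of a vertex that already has one (R1). All other new arrowheads occur at vertices that already have one. By induction, every vertex with an arrowhead in the PAG has an ancestor with two arrowheads. So $t$ has none in the PAG. Apply (F6), orienting the chordal graph with $t$ as a source. ∎

**Lower bound.** W.h.p. there are $\Omega(n)$ isolated observed vertices $v\ne T$. Adding $v\to T$ changes the local structure but affects only tests with endpoint $v$. Each test has two endpoints, so the last paragraph of B.2 gives $\Omega(n)$.

**Setup for the upper bound.** We show that, on an easy target, LOCAL stops at a round bounded in probability. Every subset of $W$ required below, apart from $\{a,a'\}$, is obtained from $T$ by a fixed number of operations. These take neighbors, components, or ancestors and descendants outside $S$. By Lemma 3 and its proof, the resulting sets have size bounded in probability.

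For sufficiently large fixed $r$, we may therefore assume the following, except with arbitrarily small probability.

- These sets lie in a ball around $T$ that is an observed tree. We call its vertices *nearby*.
- For $c>1$, some chosen pair $a,a'$ consists of sources in $P$, far from $T$, with no nearby descendant in $U$ and no common descendant in $U$. Such sources have positive density. Then $\widehat\Gamma=\Gamma\cap O$. For $c<1$, we have $\widehat\Gamma=\varnothing$.
- Step 2 reaches the required sets. Indeed, for nearby $v\notin S\cup P$, the blanket consists of parents, children and co-parents. For nearby $v\in U$, the bounded set $\mathrm{Dep}(v)\cap U$ contains all $\mathcal G$-neighbors.

Let $\mathcal M'$ be any consistent MAG, and write $\mathrm{An}'$ for its ancestors. By (F3), a nearby vertex outside $S\cup P$ that lies in $W$ together with its blanket has exactly its $\mathcal D$-neighbors in $\mathcal M'$. This settles the adjacencies of $T$.

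We also use the following observation. Let two nearby vertices outside $S$ be nonadjacent in $\mathcal D$, and let $W$ contain them and their parents. One is a non-descendant of the other, so a tested parent set separates them.

Consider the mark at $t$ on an edge $\{t,t'\}$ containing $T$. We show that its value in the PAG does not depend on $\mathcal M'$.

**Case 1: $t$ is not plain.** Then $t$ has two distinct source ancestors $a_1,a_2\in W$. Use $a,a'$ if $t\in\Gamma$, and two sources of its ancestor tree otherwise. They are marginally independent, so (1) gives $t\notin\mathrm{An}'(a_1)$.

Suppose $t\to t'$ in $\mathcal D$. Since $T\notin S\cup P$, we have $t'\notin S$, and $\mathrm{pa}(t')$ separates $a_1$ from $t'$. Choose a minimal separator $Z\subseteq\mathrm{pa}(t')$. The acyclification has a directed path from $a_1$ to $t$ avoiding the other parents of $t'$, because the nearby graph is a tree. When $t\in\Gamma$, take a path that uses only one vertex of $S$. Hence $t\in Z$, and (F3) gives $t\in\mathrm{An}'(t')$. The mark is a tail.

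Suppose $t'\to t$. If $t'$ is not plain, the preceding paragraph gives $t'\in\mathrm{An}'(t)$. If $t'$ is plain, one of $a_1,a_2$ is independent of it, and (1) gives $t\notin\mathrm{An}'(t')$. In both cases the mark is an arrowhead.

**Case 2: $t$ is plain, $t'\in\Gamma$, and a route leads from $t$ to some $p\in P$.** Choose a minimal separator $Z\subseteq\mathrm{pa}(t')$ of $a$ and $t'$. As in Case 1, it contains the parents of $t'$ in $\Gamma$. Choose $s\in S$ that is an ancestor of one of them in the acyclification.

The path $a\to s\leftarrow p\cdots t\to t'$, which follows the route backwards, is open unless $t\in Z$. So $t\in Z$. Since $t$ and $a$ are marginally independent, (F3) gives $t\in\mathrm{An}'(t')$. The mark is a tail.

**Case 3: $t$ is plain and Case 2 does not apply.** Let $C$ be its plain tree. We show that the mark is a circle.

By the tests on parent sets and blankets, each $\mathcal M'$-neighbor of $v\in C$ is a $\mathcal D$-neighbor, except that a vertex $v\in P$ may have further neighbors in $\Gamma$. Every non-plain neighbor has a source ancestor in $W$ independent of $v$. By (1), such a neighbor is not in $\mathrm{An}'(v)$. Hence $\mathrm{An}'(t)\subseteq C$.

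Suppose some $v\in\mathrm{An}'(t)$ has two arrowheads. Any two of its neighbors in $U$ have a tested separator containing $v$. If $v\notin P$, this holds for any two of its neighbors. So $v\in P$, and one arrowhead comes from some $X\in\Gamma\cap\mathrm{MB}(v)$.

Theorem 1 applies to this $X$ and every component $K$ meeting $C$. To check its hypothesis, suppose $y\in W(K)\setminus P$ has a child in $\Gamma\cap\mathrm{An}(X)$. That child is outside $S$, so $X$ is nearby and outside $S\cup P$. Then $v\in\mathrm{MB}(X)$ is a parent or co-parent of $X$. The distinct vertices $v,y$ are now joined both within $U$ and through $\Gamma$, contradicting the tree assumption.

No vertex on the directed path from $v$ to $t$ lies in $\mathrm{An}'(X)$. Theorem 1, with $A=\mathrm{An}'(X)$, makes all its vertices in $P$ flexible. Since $t$ has a route to $P$ and Case 2 is excluded, $T\in U$. The path therefore contains $T$ or extends to $T$ as a route. Starting at its last vertex in $P$ before $T$ shows that $T$ is exposed, a contradiction.

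Lemma 4 now gives an equivalent MAG $\mathcal M''$ with no arrowhead at $t$. In it, every directed path from $t$ to $t'$ lies in $\mathrm{Dep}(t)$, which is the observed part of $\mathrm{De}_{\mathcal D}(C)$.

- If $t'\in U$, the path also avoids $\Gamma$. This follows from (1), since $a$ is dependent on every observed vertex of $\Gamma$ and independent of $t'$.
- If $t'\in\Gamma$, there is no route from $t$ to $P$, so $\mathrm{De}_{\mathcal D}(C)$ avoids $S\cup P$.

In either case, the path lies among nearby vertices outside $S$ that belong to $W$ together with their parents. Their adjacencies in $\mathcal M''$ form a forest. The edge $t\to t'$ is therefore the only such path, and (F5) permits $t\leftrightarrow t'$. Both marks occur at $t$, so the PAG has a circle there.

All consistent MAGs thus give the same local structure, and LOCAL returns after at most $f(r)n$ tests. ∎

### B.7 Proof of Corollary 1

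If LoCL processes a vertex of $S\cup P$, its region contains $(S\cup P)\cap O$. Each observed vertex of $S$ is adjacent to every other vertex of this set. For a pair in $S\cap O$, the adjacency search of FCI therefore tries at least
$$2^{|(S\cup P)\cap O|-2}=2^{(\lambda-o(1))n}$$
conditioning sets. This covers $T\in S\cup P$.

If an edge at $T$ has a circle, LoCL continues until it has processed every vertex with a potentially anterior path to $T$. An exposed target has such a circle by B.2. Its route is potentially anterior, as rooting the plain tree at its flexible vertex shows. So that vertex of $P$ is processed.

Finally, with probability bounded away from zero, $T$ is childless and has exactly two parents: a vertex of $S$, and a source whose only child is $T$. This target is easy. By Case 3 of B.6, its edge to the source has a circle. LoCL therefore processes the parent in $S$. ∎
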